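\documentclass[preprint,3p,authoryear]{elsarticle}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}

\begin{document}

\begin{frontmatter}

\title{A short proof of the accuracy of fast mean-reversion approximations in optimal trade execution}
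\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When liquidity and volatility revert to their means on a short time scale $\epsilon$, the value of an execution program can be expanded in powers of $\epsilon$. For a power-law price impact, Evangelista and Thamsten stated that the leading term is accurate to order $\epsilon$, and that under exponential mixing the first-order correction is accurate to order $\epsilon^2$, outside a terminal layer and on time average. We derive both statements from one short estimate. As in their work, the impact coefficient is bounded above and away from zero, the volatility is bounded, the terminal penalty is finite, and the driving diffusion has Lipschitz coefficients, time-uniform moments and solvable Poisson equations. Their spectral assumption is not needed. The proof linearizes at the leading term, absorbs the quadratic remainder by expanding a square, and applies Gronwall's Lemma once. It also identifies the terminal layer.
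\end{abstract}

\end{frontmatter}

\section{Introduction} \label{sec:intro}

\subsection{The optimal execution problem}

A trader who must unwind a large position pays for haste through price impact, and for delay through exposure to the price. \citet{almgren2001} turned this dilemma into a control problem, and \citet{almgren2012} allowed its two main inputs, liquidity and volatility, to be random. When the impact follows a power law and both inputs depend on a Markovian factor, the value function is determined by a scalar function $z$ which solves a semilinear parabolic equation \citep{souza2022}.

\subsection{Fast mean-reversion}

The function $z$ is rarely explicit. \citet{ET}, henceforth ET, gave empirical evidence that the factor moves on a time scale $\epsilon$ much shorter than the trading horizon, and they derived approximations $\overline z_0=z_0$ and $\overline z_1=z_0+\epsilon z_1$. Their main result, Theorem 5.4 there, says that under exponential mixing $z-\overline z_1$ is of order $\epsilon^2$ in every $L^p$ along the paths of the factor, once it is either integrated in time or weighted by the time to maturity. Its companion, Theorem 5.1 there, gives $z-z_0=O(\epsilon)$ without that mixing assumption. The present note concerns the proof of these two results.

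\subsection{Related literature}

The closest work is ET, whose proof is the only earlier one we know for this model. We take from it the approximations, the norm along the paths of the factor, and the plan of applying Gronwall's Lemma to an integral equation for the error. The expansion follows the method of \citet{fouque2011}. For linear impact and constant volatility, \citet{fouque2021} prove accuracy by building sub- and supersolutions. Viscosity methods for multiscale control problems are developed in \citet{alvarez2002} and \citet{bardi2010}.

Two further ingredients are classical. Estimating the time integral of a centered function through a Poisson equation, as in Lemma \ref{lem:avg}, is the corrector method of \citet{papanicolaou1977}; see also \citet{pardoux2001}. Terminal layers are studied for linear pricing equations by \citet{khasminskii2005} and \citet{fouque2016}, and for fast regime switching by \citet{cotton2026}.

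\subsection{Our contributions}

We prove a single estimate, Proposition \ref{prop:main}, under the hypotheses (\textbf{H1}), (\textbf{H2}), (\textbf{H4}) and (\textbf{H5}) of ET, which we recall in Section \ref{sec:model}. The leading-order theorem follows from it in two lines. So does the first-order theorem, after we add the mixing assumption for one particular function. No lemma or estimate of ET is used.

The argument of ET treats the two orders separately. For the first-order correction, it constructs the next term $z_2$ from three more Poisson equations, introduces divided differences of first and second order, and proves growth bounds for the resulting $\epsilon$-dependent coefficients. These are unbounded, because the equation is linearized using the unbounded function $\overline z_1$, and H\"older's inequality is then needed.

We linearize at $z_0$ instead. The Taylor remainder is then at most a multiple of $(z-z_0)^2$, and expanding a square gives
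\[
(z-z_0)^2\leqslant 2\,|z-z_0|\,|z-\overline z_1|+\epsilon^2z_1^2 .
\]
Since $z-z_0$ is bounded, the right side is linear in the error with a \emph{bounded} coefficient, up to a term of the desired order. This is the entire treatment of the nonlinearity. The term $z_2$ is neither computed nor added to the approximation. All that remains of it is one appeal to the solvability of the Poisson equation.

The same estimate describes the error inside the terminal layer, and gives a necessary and sufficient condition for the time-averaged bound (Corollary \ref{cor:iff}). It also avoids a step of the original proof which seems to lose part of the rate (Remark \ref{rem:gap}).

\subsection{Structure of the paper}

Section \ref{sec:model} sets up the model and the integral equation for $z$. Sections \ref{sec:zero} and \ref{sec:one} define the two approximations. The error estimates are proved in Section \ref{sec:accuracy}, and Section \ref{sec:conclusions} concludes.

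\subsection{Some notations and terminologies}

\begin{itemize}
\item The horizon $T>0$ is fixed, and $0<\epsilon\leqslant1$. The symbol $\E_{t,\y}$ stands for expectation when the factor starts from $\y$ at time $t$.
\item We write $\avg{f}=\int f\,d\Pi$, where $\Pi$ is the invariant law of the factor, and call $f$ \emph{centered} if $\avg f=0$.
\item The space $\cP$ consists of the continuous, $\Pi$-integrable functions on $\R^d$ of at most polynomial growth. The space $\cE$ consists of the finite sums $\sum_ib_i(t)f_i(\y)$ with $b_i\in C^\infty([0,T])$ and $f_i\in\cP$.
\item Constants $C$ may depend on the model, on the exponent $p$ and on the starting point of the factor. They never depend on $\epsilon$ or on a time variable.
\end{itemize}

\section{The model} \label{sec:model}

\subsection{Dynamics of the state variables}

An agent trading at the rate $\nu$ has inventory $dQ_u=\nu_u\,du$, and pays an impact of $\kappa(\y_u)|\nu_u|^\phi$ per share. The price has volatility $\sigma(\y_u)$. The factor $\y_u=\y^\epsilon_u\in\R^d$ solves
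\[
d\y_u=\frac1\epsilon\boldsymbol\alpha(\y_u)\,du+\frac1{\sqrt\epsilon}\boldsymbol\beta(\y_u)\,d\boldsymbol W_u,
\]
where $\boldsymbol W$ is a multi-dimensional Brownian motion. Let $\{P_s\}_{s\geqslant0}$ and $\cL$ be the semigroup and the generator of $\y^1$, so that $\E_{t,\y}[f(\y_u)]=P_{(u-t)/\epsilon}f(\y)$. The following hypotheses are in force throughout. They keep their labels from ET, whose spectral hypothesis (\textbf{H3}) we omit.
\begin{itemize}
\item[(\textbf{H1})] $\boldsymbol\alpha$ and $\boldsymbol\beta$ are globally Lipschitz.
\item[(\textbf{H2})] $0<\phi\leqslant1$, and $\kappa,\sigma$ are continuous, with $0<\underline\kappa\leqslant\kappa\leqslant\overline\kappa$ and $0\leqslant\sigma\leqslant\overline\sigma$ for some constants $\underline\kappa,\overline\kappa,\overline\sigma$.
\item[(\textbf{H4})] $\y^1$ has a unique invariant law $\Pi$, and $\sup_{s\geqslant0}\E_{0,\y}[|\y^1_s|^n]<\infty$ for all $\y$ and $n$.
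\item[(\textbf{H5})] For every centered $f\in\cP$, there is $v\in\cP$ with $\cL v=f$.
\end{itemize}
Here, for $v,f\in\cP$, we understand $\cL v=f$ in the sense of Dynkin's formula:
\begin{equation} \label{eq:gen}
\frac{d}{ds}P_sv(\y)=P_sf(\y)\qquad(s\geqslant0,\ \y\in\R^d).
\end{equation}

\begin{remark} \label{rem:domain}
ET require that $h^{-1}(P_hv-v)\to f$ uniformly as $h\downarrow0$, and this implies \eqref{eq:gen}. Indeed, applying $P_s$ gives \eqref{eq:gen} for the right derivative. Both $P_sv(\y)$ and $P_sf(\y)$ are continuous in $s$, by path continuity and (\textbf{H4}), so the derivative is two-sided. Hence our hypotheses follow from theirs.
\end{remark}

\subsection{Performance criteria and the value function}

Given a risk aversion $\gamma\geqslant0$ and a terminal penalty $0<A<\infty$, the value function is
\[
J(t,q,\y)=-\inf_\nu\E_{t,\y}\left[\int_t^T\left\{\kappa(\y_u)|\nu_u|^{1+\phi}+\gamma\sigma(\y_u)^{1+\phi}|Q_u|^{1+\phi}\right\}du+A|Q_T|^{1+\phi}\right],\qquad Q_t=q.
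\]
Substituting $J=z(t,\y)|q|^{1+\phi}$ in the Hamilton-Jacobi-Bellman equation leads to
\begin{equation} \label{eq:pde}
\partial_tz+\frac1\epsilon\cL z+F(z)=0,\qquad z|_{t=T}=-A,\qquad\text{where } F(x):=\phi\kappa^{-1/\phi}|x|^{1+1/\phi}-\gamma\sigma^{1+\phi}.
\end{equation}
We leave the dependence of $F$ on $\y$ implicit. As in ET, $z$ denotes a bounded continuous viscosity solution of \eqref{eq:pde}. Existence, uniqueness and verification are the subject of \citet{souza2022}. Our estimates apply to any such solution, and we do not assume that its bound is uniform in $\epsilon$.

\subsection{Some previous results}

We quote only the linear Feynman-Kac Theorem, see \citet[Section 3.8]{pardoux2014}. It is recalled in this form as Theorem 3.1 in the arXiv version of \citet{souza2022}.

\begin{theorem} \label{thm:FK}
Assume (\textbf{H1}), and let $k,f$ be bounded and continuous on $[0,T]\times\R^d$. If $h$ is a bounded continuous viscosity solution of $\partial_th+\epsilon^{-1}\cL h+kh+f=0$ with $h|_{t=T}=-A$, then
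\[
h(t,\y)=\E_{t,\y}\left[-Ae^{\int_t^Tk(r,\y_r)\,dr}+\int_t^Te^{\int_t^uk(r,\y_r)\,dr}f(u,\y_u)\,du\right].
\]
\end{theorem}

\subsection{Integral form of the equation}

For functions of $(t,\y)$ with polynomial growth, we set
\[
\cS f(t,\y):=\E_{t,\y}\left[f(T,\y_T)\right],\qquad\cK f(t,\y):=\E_{t,\y}\left[\int_t^Tf(u,\y_u)\,du\right].
\]
Let $w=\sum_ib_iv_i\in\cE$, where each $v_i$ satisfies $\cL v_i=f_i$ for some $f_i\in\cP$. Differentiating $u\mapsto b_i(u)P_{(u-t)/\epsilon}v_i(\y)$ by \eqref{eq:gen} and integrating over $[t,T]$, we get
\begin{equation} \label{eq:dynkin}
w=\cS w-\cK\left(\partial_tw+\epsilon^{-1}\cL w\right).
\end{equation}

\begin{lemma} \label{lem:z}
We have $-A-\gamma\overline\sigma^{1+\phi}T\leqslant z\leqslant0$ and
\begin{equation} \label{eq:mild}
z=-A+\cK F(z).
\end{equation}
\end{lemma}
\begin{proof}
Theorem \ref{thm:FK} applies to $h=z$ with $k=\phi\kappa^{-1/\phi}|z|^{1/\phi}\sgn(z)$ and $f=-\gamma\sigma^{1+\phi}$, and shows that $z\leqslant0$. Hence $k\leqslant0$, and the same formula gives the lower bound. The choice $k=0$, $f=F(z)$ gives \eqref{eq:mild}.
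\end{proof}

\section{Leading-order approximation} \label{sec:zero}

The leading term comes from averaging \eqref{eq:pde} against $\Pi$.

\begin{definition}
The leading-order approximation $\overline z_0=z_0(t)$ is the solution of
\begin{equation} \label{eq:z0}
z_0'+\avg{F(z_0)}=0,\qquad z_0(T)=-A.
\end{equation}
\end{definition}

This autonomous equation has exactly one nonpositive equilibrium, which attracts $]-\infty,0[$ as time runs backward. Thus $z_0$ exists on $[0,T]$, is strictly negative, and is therefore smooth.

\section{First-order correction} \label{sec:one}

By (\textbf{H5}), after subtracting constants, we can fix centered $\varphi_0,\varphi_1\in\cP$ with
\[
\cL\varphi_0=\avg{\kappa^{-1/\phi}}-\kappa^{-1/\phi},\qquad\cL\varphi_1=\sigma^{1+\phi}-\avg{\sigma^{1+\phi}}.
\]
We also introduce the bounded function $V:=F'(z_0)=-(1+\phi)(|z_0|/\kappa)^{1/\phi}$.

\begin{definition}
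The first-order correction is $\overline z_1:=z_0+\epsilon z_1$, where
\[
z_1:=\phi|z_0|^{1+1/\phi}\varphi_0+\gamma\varphi_1+c,
\]
and $c=c(t)$ solves the linear equation
\begin{equation} \label{eq:c}
c'+\avg Vc+\avg{V\left(\phi|z_0|^{1+1/\phi}\varphi_0+\gamma\varphi_1\right)}=0,\qquad c(T)=0.
\end{equation}
\end{definition}

This is the correction of ET, Definition 4.1. The functions $z_1$ and $g:=\partial_tz_1+Vz_1$ do not depend on $\epsilon$. They belong to $\cE$, since $z_0<0$ and $c$ are smooth and multiplication by $\kappa^{-1/\phi}$ preserves $\cP$. By construction, $\cL z_1=\avg{F(z_0)}-F(z_0)$ and $\avg{\partial_tz_1}=c'$. So \eqref{eq:z0} and \eqref{eq:c} give
\begin{equation} \label{eq:cons}
\partial_t\overline z_1+\epsilon^{-1}\cL\overline z_1=-F(z_0)-\epsilon Vz_1+\epsilon g,\qquad\avg{g(t,\cdot)}=0\quad(0\leqslant t\leqslant T).
\end{equation}

\section{Accuracy results} \label{sec:accuracy}

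\subsection{The main estimate}

Fix $p\geqslant1$ and a starting point $(t_0,\y)\in[0,T]\times\R^d$. For $t_0\leqslant t\leqslant T$, put
\[
\|f\|_t:=\E_{t_0,\y}\left[|f(t,\y_t)|^p\right]^{1/p}.
\]
In particular, $\|f\|_{t_0}=|f(t_0,\y)|$. By the Markov property, $\cS f(t,\y_t)$ and $\cK f(t,\y_t)$ are conditional expectations given the past at time $t$. These contract $L^p$, whence
\begin{equation} \label{eq:contr}
\|\cS f\|_t\leqslant\|f\|_T,\qquad\|\cK f\|_t\leqslant\int_t^T\|f\|_u\,du.
\end{equation}
Moreover, (\textbf{H4}) gives $\|f\|_t\leqslant C$ for each fixed $f$ of polynomial growth, uniform in time.

\begin{lemma} \label{lem:avg}
We have $\|\cK g\|_t\leqslant C\epsilon$.
\end{lemma}
\begin{proof}
Write $g=\sum_ib_if_i$. As $g(t,\cdot)$ is centered, we may replace each $f_i$ by $f_i-\avg{f_i}$. Then (\textbf{H5}) provides $w=\sum_ib_iv_i\in\cE$, independent of $\epsilon$, with $\cL w=g$. By \eqref{eq:dynkin}, $\cK g=\epsilon\,(\cS w-w-\cK\partial_tw)$, and \eqref{eq:contr} applies.
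\end{proof}

\begin{proposition} \label{prop:main}
Assume (\textbf{H1}), (\textbf{H2}), (\textbf{H4}) and (\textbf{H5}), and let $I_\epsilon:=\int_{t_0}^T\|\cS z_1\|_u\,du$. Then
\begin{equation} \label{eq:main}
\left\|z-\overline z_1+\epsilon\,\cS z_1\right\|_t\leqslant C\epsilon\,(\epsilon+I_\epsilon)\qquad(t_0\leqslant t\leqslant T).
\end{equation}
\end{proposition}
\begin{proof}
Let $R:=z-\overline z_1$. We write \eqref{eq:dynkin} for $w=\overline z_1$, using \eqref{eq:cons} and $\cS\overline z_1=-A+\epsilon\,\cS z_1$, and subtract it from \eqref{eq:mild}:
\begin{equation} \label{eq:R}
R+\epsilon\,\cS z_1=\epsilon\,\cK g+\cK N,\qquad N:=F(z)-F(z_0)-\epsilon Vz_1.
\end{equation}

By Lemma \ref{lem:z}, the functions $z$ and $D:=z-z_0=R+\epsilon z_1$ are bounded uniformly in $\epsilon$. Since $1+1/\phi\geqslant2$ and $\kappa\geqslant\underline\kappa$, the function $F$ is $C^2$ in $x$, and $F''$ is bounded on bounded intervals, uniformly in $\y$. Taylor's formula at $z_0$ thus yields $|N-VR|=|F(z)-F(z_0)-VD|\leqslant CD^2$. Squaring $\epsilon z_1=D-R$, we find
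\[
D^2=2DR-R^2+\epsilon^2z_1^2\leqslant C|R|+\epsilon^2z_1^2.
\]
Therefore $|N|\leqslant C|R|+C\epsilon^2z_1^2$. As $\|z_1^2\|_u\leqslant C$, it follows from \eqref{eq:R}, \eqref{eq:contr} and Lemma \ref{lem:avg} that
\begin{equation} \label{eq:key}
\rho(t):=\|R+\epsilon\,\cS z_1\|_t\leqslant C\epsilon^2+C\int_t^T\|R\|_u\,du.
\end{equation}
Finally, $\|R\|_u\leqslant\rho(u)+\epsilon\|\cS z_1\|_u$, so that $\rho(t)\leqslant C\epsilon(\epsilon+I_\epsilon)+C\int_t^T\rho(u)\,du$. The function $\rho$ is measurable and bounded, and Gronwall's Lemma gives \eqref{eq:main}.
\end{proof}

\subsection{Leading-order approximation}

\begin{theorem}[ET, Theorem 5.1] \label{thm:zero}
Under (\textbf{H1}), (\textbf{H2}), (\textbf{H4}) and (\textbf{H5}), we have $z(t,\y)=\overline z_0(t)+O(\epsilon)$ as $\epsilon\downarrow0$, for each $\y\in\R^d$ and uniformly in $t\in[0,T]$.
\end{theorem}
\begin{proof}
We have $\|z_1\|_t\leqslant C$ and, by \eqref{eq:contr}, $\|\cS z_1\|_t\leqslant C$. Hence $I_\epsilon\leqslant C$, and \eqref{eq:main} gives $\|z-z_0\|_t\leqslant C\epsilon$. Now take $t=t_0$, which is arbitrary.
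\end{proof}

\subsection{First-order correction}

The terminal value $\psi:=z_1(T,\cdot)=\phi A^{1+1/\phi}\varphi_0+\gamma\varphi_1$ is centered, and $\cS z_1(t,\cdot)=P_{(T-t)/\epsilon}\psi$. The remaining assumption is that, for some positive constants $C$, $n$ and $a$,
\begin{equation} \label{eq:mix}
|P_s\psi(\boldsymbol x)|\leqslant C(1+|\boldsymbol x|^n)\,e^{-as}\qquad(s\geqslant0,\ \boldsymbol x\in\R^d).
\end{equation}
Theorem 5.4 of ET assumes this bound, with $s=(T-t)/\epsilon$, for every centered function of polynomial growth in the domain of $\cL$. Under their hypotheses $\psi$ is such a function, so \eqref{eq:mix} is a special case of their assumption.

\begin{theorem}[ET, Theorem 5.4] \label{thm:one}
Assume (\textbf{H1}), (\textbf{H2}), (\textbf{H4}), (\textbf{H5}) and \eqref{eq:mix}. For all $p\geqslant1$, $0\leqslant t_0<T$ and $\y\in\R^d$, we have, as $\epsilon\downarrow0$,
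\begin{equation} \label{eq:sup}
\sup_{t_0\leqslant t\leqslant T}\left\{(T-t)\,\E_{t_0,\y}\left[|z(t,\y^\epsilon_t)-\overline z_1(t,\y^\epsilon_t)|^p\right]^{1/p}\right\}=O(\epsilon^2)
\end{equation}
and
\begin{equation} \label{eq:int}
\int_{t_0}^T\E_{t_0,\y}\left[|z(t,\y^\epsilon_t)-\overline z_1(t,\y^\epsilon_t)|^p\right]^{1/p}dt=O(\epsilon^2).
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:mix} and (\textbf{H4}), $\|\cS z_1\|_t\leqslant Ce^{-a(T-t)/\epsilon}$. Hence $I_\epsilon\leqslant C\epsilon$, and \eqref{eq:main} gives
\[
\|z-\overline z_1\|_t\leqslant C\epsilon\,e^{-a(T-t)/\epsilon}+C\epsilon^2.
\]
Both $(T-t)e^{-a(T-t)/\epsilon}$ and $\int_{t_0}^Te^{-a(T-u)/\epsilon}\,du$ are at most $\epsilon/a$, which proves the two claims.
\end{proof}

Taking $t=t_0$ in \eqref{eq:sup}, and in \eqref{eq:main} with $I_\epsilon\leqslant C\epsilon$, we obtain pointwise statements. The first is Corollary 5.5 of ET. The second describes the terminal layer.

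\begin{corollary}
Under the assumptions of Theorem \ref{thm:one}, for each $\y\in\R^d$ and $\delta>0$,
\begin{align*}
z(t,\y)&=\overline z_1(t,\y)+O(\epsilon^2)&&\text{uniformly in }t\in[0,T-\delta],\\
z(t,\y)&=\overline z_1(t,\y)-\epsilon P_{(T-t)/\epsilon}\psi(\y)+O(\epsilon^2)&&\text{uniformly in }t\in[0,T].
\end{align*}
\end{corollary}

The proof also shows exactly how much mixing is needed.

\begin{corollary} \label{cor:iff}
Assume (\textbf{H1}), (\textbf{H2}), (\textbf{H4}) and (\textbf{H5}), and fix $p$, $t_0$ and $\y$. Then \eqref{eq:int} holds if and only if $I_\epsilon=O(\epsilon)$. In that case \eqref{eq:sup} holds as well.
\end{corollary}
\begin{proof}
If $I_\epsilon=O(\epsilon)$, then \eqref{eq:main} gives $\|R\|_t\leqslant\epsilon\|\cS z_1\|_t+C\epsilon^2$, which integrates to \eqref{eq:int}. Since $\cS z_1(t,\y_t)$ is a martingale, $\|\cS z_1\|_t$ is nondecreasing in $t$. Thus $(T-t)\|\cS z_1\|_t\leqslant I_\epsilon$, and \eqref{eq:sup} follows. Conversely, \eqref{eq:int} and \eqref{eq:key} give $\epsilon\|\cS z_1\|_t\leqslant\|R\|_t+C\epsilon^2$, which integrates to $I_\epsilon=O(\epsilon)$.
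\end{proof}

\begin{remark} \label{rem:gap}
It matters that Gronwall's Lemma is applied to the norm and not to its $p$-th power. For the $L^p$ norm $r$ of their remainder, ET arrive at
\[
r(t)^p\leqslant C\epsilon^pe^{-pa(T-t)/\epsilon}+C\epsilon^{2p}+C\int_t^Tr(u)^p\,du.
\]
The first term on the right has an integral of order $\epsilon^{p+1}$. Away from $T$, this inequality alone therefore gives only $r=O(\epsilon^{1+1/p})$. That is the stated rate when $p=1$, but there the H\"older step leading to the inequality calls for a bounded coefficient. In \eqref{eq:key} the coefficient is a constant for every $p\geqslant1$, so neither difficulty arises.
\end{remark}

\section{Conclusions} \label{sec:conclusions}

Under the hypotheses of Section \ref{sec:model}, both accuracy theorems of ET follow from the identity \eqref{eq:R}. One of its terms is averaged by Dynkin's formula, and the other is controlled by a Taylor expansion between two bounded functions. The mixing assumption \eqref{eq:mix} enters only afterwards, to bound the explicit layer $\epsilon P_{(T-t)/\epsilon}\psi$. Our constants depend on the penalty $A$, so the estimates do not cover the limit $A\to\infty$ of compulsory liquidation.

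\end{document}
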